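# A second-order Bernstein–von Mises theorem for fiducial survival functions under censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized fiducial inference attaches to right censored data a random set of survival functions. Cui and Hannig (2019) proved a functional Bernstein–von Mises theorem for this set, so fiducial and frequentist probabilities agree in the limit. We show that they agree far more closely than either agrees with the Gaussian limit. Uniformly over one-sided and two-sided bands whose boundaries are Lipschitz functions of the estimated variance, fiducial probability and coverage probability differ by at most $n^{-1}$ times a power of $\log n$. The censoring distribution is arbitrary, and the only extra requirement is a condition at the ends of the band that holds almost everywhere. The order $n^{-1}$ cannot be improved, whereas the Gaussian limit is in error by at least order $n^{-1/2}$. We also show that, under continuous censoring, the fiducial sup-norm band on a fixed time interval has coverage error $o(n^{-1/2})$.

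**Keywords:** Generalized fiducial inference, Right censored data, Confidence band, Second-order accuracy, Boundary crossing.

## 1 Introduction

Fisher (1930) intended fiducial probabilities to have a frequency interpretation without the help of a prior. For generalized fiducial distributions (Hannig et al., 2016) this interpretation is usually asymptotic. In parametric models both first-order and higher-order theories exist (Borgert and Hannig, 2024; Pal Majumder and Hannig, 2016).

Cui and Hannig (2019) took the approach to survival analysis. Their main result, Theorem 3.2, says that the centred and scaled fiducial distribution function has the same Gaussian limit as the Kaplan–Meier process. It gives no rate. First-order theorems are also known for the Bayesian bootstrap (Lo, 1993), posterior distributions (Kim and Lee, 2004; Castillo and van der Pas, 2021), Efron's bootstrap on the whole line (Dobler, 2016), and fiducial distributions under interval censoring (Cui et al., 2021). Strong approximations (Horváth and Yandell, 1987; Major and Rejtő, 1988) supply rates, but none better than $n^{-1/2}\log n$.

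More is known at a single time point. There the studentized bootstrap is second-order accurate (Chen and Lo, 1996; Strawderman and Wells, 1997). The conservative fiducial interval coincides with that of Fay et al. (2013), which has guaranteed coverage under progressive type II censoring. For simultaneous bands, Lin et al. (2026) modify both the resampling scheme and the calibration statistic of the bootstrap, and note that a comparable higher-order theory is not available.

In this paper we prove a functional Bernstein–von Mises theorem with error $n^{-1}$, up to logarithms. We compare the fiducial distribution directly with the sampling distribution, without passing through their Gaussian limit. Two choices make this work. We use the whole fiducial set, as in the belief functions of Dempster (2008), and we measure time by the estimated variance. The second choice plays the part of studentization in the bootstrap (Hall, 1992), and resembles stopping at a fixed amount of observed information (Lai and Siegmund, 1983).

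The proof is a Lindeberg-type comparison of two random walks. Corrected diffusion approximations (Siegmund, 1979; Keener, 2013) identify skewness and overshoot as the sources of the $n^{-1/2}$ term in boundary crossing probabilities. We show, without computing them, that the fiducial distribution reproduces both effects.

## 2 Methodology

### 2.1 The fiducial set under right censoring

The failure times $X_1,\dots,X_n$ are independent with continuous distribution function $F_0$ on $(0,\infty)$. The censoring times $Z_1,\dots,Z_n$ are an independent sample from a distribution $R_0$ on $[0,\infty]$. We observe $Y_i=X_i\wedge Z_i$ and $\delta_i=I\{X_i\le Z_i\}$.

Let $N(s)$ count the observed failures up to $s$, let $K(s)=\#\{i:Y_i\ge s\}$, and let $\pi(s)=\mathrm{pr}(Y_1\ge s)$. The observed failure times are $s_1<s_2<\cdots$, with $s_0=0$ and $s_j=\infty$ if there are fewer than $j$. Write $\Lambda_F=-\log(1-F)$, $\Lambda_0=\Lambda_{F_0}$, and
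$$\hat\Lambda(s)=\sum_{s_j\le s}\frac1{K(s_j)},\qquad \hat V(s)=\sum_{s_j\le s}\frac n{K(s_j)^2},\qquad \hat S(s)=1-\hat F(s)=\prod_{s_j\le s}\frac{K(s_j)}{K(s_j)+1}.$$

The closure of the fiducial set of Cui and Hannig is
$$Q=\{F:\ F(Y_i-)\le U_i\le F(Y_i)\text{ if }\delta_i=1,\quad F(Y_i)\le U_i\text{ if }\delta_i=0\},$$
where the $U_i$ are independent uniform variables conditioned on $Q\neq\emptyset$. We write $\mathrm{pr}^*$ for its law given the data.

The conditioning says that each failing subject has the smallest $U_i$ in its risk set. By lack of memory, the value of $-\log(1-U_i)$ attached to $s_j$ is therefore
$$\Lambda_j^*=\sum_{i\le j}e_i/K(s_i),$$
with independent standard exponentials $e_i$. This is the beta product (3.2) of Cui and Hannig. As $F$ ranges over $Q$ and $s$ over a bounded interval $[s_j,s_{j+1})$, the infimum of $\Lambda_F(s)$ is $\Lambda^*_j$ and the supremum is $\Lambda^*_{j+1}$. For the same reason, if $t$ is not a failure time then $\sup_{F\in Q}\Lambda_F(t)=\Lambda^*_{N(t)}+e/K(t)$, with $e$ standard exponential and independent of $e_1,\dots,e_{N(t)}$.

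### 2.2 Inference based on bands

Put $W_F(s)=n^{1/2}\{\Lambda_F(s)-\hat\Lambda(s)\}$. A *band* $b=(b_-,b_+,T_0,T_1)$ defines the confidence set
$$\mathcal C(b)=\big\{F:\ b_-\{\hat V(s)\}\le W_F(s)\le b_+\{\hat V(s)\}\text{ whenever }T_0\le\hat V(s)\le T_1\big\}.$$
The choices $b_\pm(v)=\pm c(1+v)$ and $b_\pm(v)=\pm cv^{1/2}$ give the cumulative hazard versions of the bands of Hall and Wellner (1980) and Nair (1984). We compare the fiducial probability with the coverage probability:
$$p^*(b)=\mathrm{pr}^*\{Q\subset\mathcal C(b)\},\qquad p(b)=\mathrm{pr}\{F_0\in\mathcal C(b)\}.$$

## 3 Theoretical results

**Assumption 3.1.** $F_0$ is continuous, and $t$ is a fixed time with $F_0(t)>0$ and $\pi(t)>0$.

This assumption is in force throughout. Let $\gamma(s)=\int_0^s\pi^{-1}d\Lambda_0$. We first record a quantitative form of the first-order theorem, a routine consequence of Komlós et al. (1976).

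**Theorem 3.1.** If $K(t)\ge n\pi(t)/2$, a Brownian motion $B$ can be constructed jointly with $Q$ so that, with fiducial probability at least $1-Cn^{-2}$,
$$\sup_{F\in Q}\sup_{s\le t}\big|n^{1/2}\{F(s)-\hat F(s)\}-\hat S(s)B\{\hat V(s)\}\big|\le Cn^{-1/2}\log n .$$
The constant depends only on $\pi(t)$.

Since $\hat S\to1-F_0$ and $\hat V\to\gamma$ uniformly on $[0,t]$ almost surely, this contains Theorem 3.2 of Cui and Hannig.

For the main result, let $\gamma^{-1}(v)=\inf\{s\ge0:\gamma(s)\ge v\}$ and
$$w(v)=1/\pi\{\gamma^{-1}(v)\},\qquad 0\le v\le\gamma(t).$$
Set $w=1$ to the left of this interval and $w=1/\pi(t)$ to the right. For $L\ge1$, call $T$ an *$L$-point* if
$$w(T+r)-w(T-r)\le Lr^{1/2}\quad\text{for all }r>0 .$$

**Remark 3.1.** The function $w$ is bounded and monotone, hence differentiable almost everywhere. Whatever $F_0$ and $R_0$ are, almost every $T$ is therefore an $L$-point for some $L$. If $R_0$ has a bounded density with respect to $F_0$ on $[0,t]$, a single $L$ serves for every $T$.

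Let $\mathcal B_L$ be the class of bands with $0\le T_0\le T_1\le\gamma(t)-1/L$ such that:

1. each of $b_\pm$ is $L$-Lipschitz or identically $\pm\infty$;
2. either $T_0=0$ and $\pm b_\pm(0)\ge1/L$, or $1/L\le T_0\le T_1-1/L$.

Let $\mathcal B_L^\circ$ be the subclass in which $T_1$ is an $L$-point and $T_0$ is zero or an $L$-point.

**Theorem 3.2.** There are an absolute constant $a$ and a constant $C$, depending only on $L$ and $\pi(t)$, such that for every $n\ge2$, with probability at least $1-4\exp\{-2(\log n)^2\}$,
$$\sup_{b\in\mathcal B_L^\circ}|p^*(b)-p(b)|\le\frac{C(\log n)^a}{n},\qquad \sup_{b\in\mathcal B_L}|p^*(b)-p(b)|\le\frac{C(\log n)^a}{n^{3/4}} .$$

By the Borel–Cantelli lemma, these bounds hold for all large $n$ almost surely. No density, Cramér condition or symmetry is assumed.

**Corollary 3.1.** Fix $0<\alpha<1$ and $0\le T_0<T_1<\gamma(t)$, where $T_1$, and $T_0$ if positive, are $L$-points for some $L$. Let $q$ be positive and Lipschitz on $[T_0,T_1]$, and put
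$$\Psi(F)=\sup\big\{|W_F(s)|/q\{\hat V(s)\}:T_0\le\hat V(s)\le T_1\big\}.$$
If $\hat c$ is the fiducial $(1-\alpha)$-quantile of $\sup_{F\in Q}\Psi(F)$, then
$$\mathrm{pr}\{\Psi(F_0)\le\hat c\}=1-\alpha+O\{n^{-1}(\log n)^a\}.$$
The same holds with $W_F$ or $-W_F$ in place of $|W_F|$.

The next result shows that the Gaussian limit does not have this accuracy, and that the power of $n$ in the first bound of Theorem 3.2 is optimal.

**Proposition 3.1.** (i) Let $T=\gamma(t)/2$, $b_\pm(v)=\pm(T-v)$ and $T_0=0$. For every $F_0$ and $R_0$ there is $c>0$ such that, for large $n$,
$$\sup_{0\le T_1\le T}\big|p(b)-\mathrm{pr}(b_-\le B\le b_+\text{ on }[0,T_1])\big|\ge cn^{-1/2}.$$
(ii) There are $R_0$, $t$, $L$ and $c>0$ for which $\sup_{b\in\mathcal B_L^\circ}|p^*(b)-p(b)|\ge c/n$ with probability tending to one.

Finally, consider the sup-norm band on $[0,t]$ covered by Corollary 3.1 of Cui and Hannig. On the variance scale its boundaries and its end point are random, so Theorem 3.2 does not apply directly. It is nevertheless second-order accurate.

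**Theorem 3.3.** Suppose also that $R_0$ has no atoms in $[0,t]$ and $F_0$ is strictly increasing there. Let $\|\cdot\|$ be the supremum norm on $[0,t]$, and let $\hat c$ be the fiducial $(1-\alpha)$-quantile of $\sup_{F\in Q}n^{1/2}\|F-\hat F\|$. Then
$$\mathrm{pr}\big(n^{1/2}\|F_0-\hat F\|\le\hat c\big)=1-\alpha+o(n^{-1/2}).$$

## 4 Discussion

The fiducial set captures the $n^{-1/2}$ term in the sampling distribution of the whole error process, with no analytic correction. Its width is asymptotically negligible at first order, but it is exactly what accounts for the movement of $F_0$ between failures. Three questions remain open.

1. The exponent $a$ produced by our proof is large, and we have not tried to reduce it. Can the logarithm be removed?
2. Does Theorem 3.3 hold with the rate of Theorem 3.2?
3. Our second-order results use the whole set $Q$. Do they extend to its log-linear interpolation when the hazard is smooth?

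## Appendix A. Proofs

Write $\varepsilon=n^{-1/2}$, $\ell=\log n$ and $A=2/\pi(t)$, and take $n$ large. Constants $c,C$ depend only on $L$ and $\pi(t)$. We write $x\lesssim y$ if $x\le C\ell^ay$ for an absolute constant $a$. A quantity is *negligible* if it is uniformly $O(n^{-k})$ for every $k$.

### A.1 Two walks

Let $(\mathcal F_j)$ be a filtration, and let $e_j$ be standard exponential, $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Let $\eta_j:(0,\infty)\to[\varepsilon/A,A\varepsilon]$ be an $\mathcal F_{j-1}$-measurable function. These define a *walk*:
$$h_j=\eta_j(e_j),\quad \xi_j=\int_0^{e_j}\eta_j,\quad \zeta_j=\xi_j-h_j,\qquad V_j=V_{j-1}+h_j^2,\quad W_j=W_{j-1}+\zeta_j .$$
We call $V$ the clock. Unless stated otherwise, $V_0=W_0=0$.

Given $\mathcal F_{j-1}$, integration by parts gives $E\xi_j=Eh_j$ and $E\xi_j^2=2E\xi_jh_j$. Hence
$$E(\zeta_j\mid\mathcal F_{j-1})=0,\qquad E(\zeta_j^2\mid\mathcal F_{j-1})=E(h_j^2\mid\mathcal F_{j-1}),\qquad|\zeta_j|\le A\varepsilon(1+e_j).\tag{1}$$
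Call a path *typical* if $e_j\le\ell^2$ and $|W_j-W_i|\le\ell^2(V_j-V_i)^{1/2}$ for all $i<j\le Cn$. By Bernstein's martingale inequality, the other paths have negligible probability.

A walk *respects* the band $b$ if
$$W_j\ge b_-(V_j)\quad\text{and}\quad W_j+\xi_{j+1}\le b_+(V_j)\qquad\text{whenever }V_j\in[T_0,T_1].\tag{2}$$
It is *$\rho$-regular* if $\eta_j/\varepsilon$ always takes values in $J_\rho(V_{j-1})$, where
$$J_\rho(v)=[w(v-\rho)-\rho,\ w(v+\rho)+\rho].$$

Let $\Omega_n$ be the event that $K/n$ and $N/n$ are uniformly within $\varepsilon\ell$ of their means. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathrm{pr}(\Omega_n)\ge1-4e^{-2\ell^2}$.

**Lemma A.1.** (i) For data in $\Omega_n$, there is an $\varepsilon\ell^2$-regular *fiducial walk* that respects $b\in\mathcal B_L$ exactly when $Q\subset\mathcal C(b)$.

(ii) There is an $\varepsilon\ell^2$-regular *sampling walk*, defined jointly with the data, that on $\Omega_n$ respects $b\in\mathcal B_L$ exactly when $F_0\in\mathcal C(b)$.

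*Proof.* We have $\hat V=\int(n/K)^2d(N/n)$ and $\gamma=\int\pi^{-2}d(EN/n)$. On $\Omega_n$, replacing $K/n$ by $\pi$ and integrating by parts gives $|\hat V-\gamma|\le C\varepsilon\ell$ on $[0,t]$. In particular $\hat V(t)>T_1$. Also $w\{\gamma(s)\}\le1/\pi(s)\le w\{\gamma(s)+r\}$ for $r>0$, so
$$n/K(s)\in J_{\varepsilon\ell^2}(v)\qquad\text{if }s\le t\text{ and }|v-\hat V(s)|\le A^2\varepsilon^2.\tag{3}$$

For (i), take $\eta_j\equiv n^{1/2}/K(s_j\wedge t)$ and the exponentials of Section 2.1, followed by further independent ones. Regularity follows from (3) and the definition of $w$ beyond $\gamma(t)$. The equivalence follows from the extremes of $\Lambda_F$ given in Section 2.1.

For (ii), let $\mathcal F_0$ contain the censoring times. Let $\mathcal F_j$ also contain $e_1,\dots,e_j$ and the identities of the first $j$ subjects seen to fail. For $s>s_{j-1}$, let $K_j(s)$ be the number that would be at risk if no further failure occurred, and put $H_j(s)=\int_{s_{j-1}}^sK_j\,d\Lambda_0$. Then $\mathrm{pr}(s_j>s\mid\mathcal F_{j-1})=e^{-H_j(s)}$, so we may generate $s_j=H_j^{-1}(e_j)$.

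Take $\eta_j=n^{1/2}/(K_j\circ H_j^{-1})$, set it equal to $\varepsilon$ where undefined, and project its values onto $\varepsilon J_{\varepsilon\ell^2}(V_{j-1})$. On $\Omega_n$, induction and (3) show that the projection changes nothing up to time $t$. Thus, for $s_j\le t$,
$$V_j=\hat V(s_j),\qquad \xi_j=n^{1/2}\{\Lambda_0(s_j)-\Lambda_0(s_{j-1})\},\qquad W_j=W_{F_0}(s_j).$$
Between failures, $W_{F_0}$ increases continuously from $W_j$ to $W_j+\xi_{j+1}$. ∎

*Proof of Theorem 3.1.* By Komlós et al. (1976), the first $n+1$ partial sums of $e_i-1$ can be coupled with Gaussian partial sums to within $C\ell$, with probability $1-O(n^{-2})$. The fiducial $h_j$ are nondecreasing and at most $A\varepsilon$, so summation by parts gives $\max_j|W_j-B(V_j)|\le C\varepsilon\ell$.

With the same probability, $\max_j\xi_j\le C\varepsilon\ell$ and $\max_jW_j^2\le C\ell$. For $F\in Q$ and $s\le t$ we have $0\le W_F(s)-W_{N(s)}\le\xi_{N(s)+1}$. The result now follows from
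$$1-F=e^{-\hat\Lambda-\varepsilon W_F},\qquad\log\hat S=-\hat\Lambda+\varepsilon^2\hat V/2+O(\varepsilon^4).\tag{4}$$
∎

### A.2 Behaviour near a boundary

Put $d_0=\varepsilon\ell^5$.

**Lemma A.2.** Consider any walk with any starting point. Let $g_j=\beta(V_j)\pm W_j$, with $\beta$ an $L$-Lipschitz function. For $0<r\le C$, let $\nu$ be the first index with $V_\nu-V_0\ge r$, and let $\mathcal S=\{g_j\ge0\text{ for all }j\le\nu\}$. For $d\ge d_0$:

(i) $\mathrm{pr}(|g_\nu|\le d)\lesssim dr^{-1/2}$;

(ii) $\mathrm{pr}(\mathcal S,\ g_\nu\le d)\lesssim d^2/r$;

(iii) $\mathrm{pr}(\mathcal S)\lesssim dr^{-1/2}$ if $g_0\le d$.

*Proof.* By looking only at the last stretch of the clock interval in (i) and (ii), and the first in (iii), we may assume $r\le\ell^{-10}$. We may also assume $d\le r^{1/2}$. For $p\in\{0,1-1/\ell\}$ let
$$f(s,y)=y^ps^{-p-1/2+1/\ell}e^{-y^2/(2s)},$$
with $f=0$ for $y\le0$ when $p>0$. Then
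$$\tfrac12f_{yy}-f_s=-\Big\{\frac{p(1-p)}{2y^2}+\frac1{\ell s}\Big\}f\le-\frac{cf}{\ell m^2},$$
where $m=s^{1/2}$ if $p=0$ and $m=y\wedge s^{1/2}$ otherwise.

Suppose $m\ge d_0/2$ and $s\le C\ell^{-6}$. If $|y|\le\ell s^{1/2}$, then throughout the reach of one typical step, $|\partial_y^i\partial_s^kf|\le C(\ell/m)^{i+2k}f(s,y)$ for $i+2k\le4$. Let $s$ decrease by $h^2$ and let $y$ move as $g$ does. By (1) and Taylor's theorem, the expected change in $f$ is at most
$$\varepsilon^2f\{-c/(\ell m^2)+C\ell/m+C\varepsilon\ell^3/m^3\}\le0,$$
plus a negligible term. If $|y|>\ell s^{1/2}$, the expected new value of $f$ is itself negligible. Thus, for $d_0\le D\le C\ell^{-3}$, the process $f(D^2+r+V_0-V_j,\,y_j)$, $j\le\nu$, is a supermartingale up to negligible errors in the two cases below.

First take $p=0$, $y_j=g_j$ and $D=d$. The initial value is at most $Cr^{-1/2}$, and the final value is at least $c/d$ when $|g_\nu|\le d$. This gives (i).

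Next take $p=1-1/\ell$ and $y_j=g_j+d_0$, and kill the process when $g_j<0$. Up to a negligible term,
$$\mathrm{pr}(\mathcal S,\ D/2<y_\nu\le D)\le CD^2\min\{r^{-1},\ y_0(r+D^2)^{-3/2}\}.$$
Sum over $D=2^id_0$. Summing up to $4d$ gives (ii). Summing up to $C\ell^{-3}$, which covers all typical paths when $g_0\le d$, gives (iii). ∎

### A.3 The comparison

The *reference walk* has deterministic clock $v_0=0$, $v_{k+1}=v_k+\bar h_k^2$, where $\bar h_k=\varepsilon w(v_k)$. Its increments are $\bar h_k(e_{k+1}-1)$. Let $\bar p(b)$ be the probability that it respects $b$.

**Proposition A.1.** Let $\rho=\varepsilon\ell^3$, and let $b$ satisfy conditions 1 and 2 of Section 3, with $T_1\le C$. The probability that a $\rho$-regular walk respects $b$ differs from $\bar p(b)$ by $\lesssim\varepsilon^{3/2}$. If $T_1$, and $T_0$ when positive, are $L$-points, the difference is $\lesssim\varepsilon^2$.

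*Proof.* Infinite boundaries are limits of constant ones, so assume both are finite. Extend them as constants outside $I=[T_0,T_1]$.

For a step from $(v,x)$, let $\chi$ indicate that both of the following hold: $x+\xi\le b_+(v)$ if $v\in I$, and $x+\zeta\ge b_-(v+h^2)$ if $v+h^2\in I$. A path is *alive* at $j$ if $\chi=1$ at each of its first $j$ steps.

Let $u_k(x)$ be the probability that the reference walk started from $(v_k,x)$ has $\chi=1$ at every step. Define $u(v,x)$ by linear interpolation in $v$ between the values $u_k(x)$ at $v_k$. Then $u(0,0)=\bar p(b)$, and $u=1$ for $v>T_1+A^2\varepsilon^2$. By telescoping, the difference to be bounded is
$$\sum_jE(\mathcal R_j;\text{ alive at }j),\qquad\mathcal R_j=E\{\chi\,u(V_{j+1},W_{j+1})\mid\mathcal F_j\}-u(V_j,W_j).\tag{5}$$

Fix a state $(V_j,W_j)=(v,x)$ with $v\le T_1+A^2\varepsilon^2$, condition on $\mathcal F_j$, and drop the index. Let $\Delta$ be the length of $J_\rho(v)$. Let $\Delta^*=\Delta+1$ if $v$ is within $3A^2\varepsilon^2$ of $T_0$ or $T_1$, and $\Delta^*=\Delta$ otherwise. Put
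$$d=d(v,x)=1\wedge\max\big\{d_0,\ |x-b_-(v)|\wedge|x-b_+(v)|,\ (T_0-v)_+^{1/2}\big\}.$$
Put also $\omega_i(v)=(|v-T_i|+\varepsilon^2)^{-1/2}$, except that $\omega_0\equiv1$ if $T_0=0$. Steps 1–3 show that, on typical paths that are alive,
$$|\mathcal R|\lesssim\varepsilon^3\Delta^*\,\omega_1(v)/d^2.\tag{6}$$

Choose $k$ with $v_k\le v<v_{k+1}$, and write $v=\theta_kv_k+\theta_{k+1}v_{k+1}$ as a convex combination. Set $\tilde v=\theta_kv_{k+1}+\theta_{k+1}v_{k+2}$. Let $\bar\zeta_i=\bar h_i(e-1)$ be the reference step from $(v_i,x)$ driven by the same $e$ as the given walk, and let $\bar\chi_i$ be its indicator. The recursion for $u_i$ gives
$$\mathcal R=E\big[\chi\{u(v+h^2,x+\zeta)-u(\tilde v,x+\zeta)\}\big]+\sum_{i=k}^{k+1}\theta_iE\big\{\chi u_{i+1}(x+\zeta)-\bar\chi_iu_{i+1}(x+\bar\zeta_i)\big\}.\tag{7}$$
Regularity gives, for $i=k,k+1$,
$$|h-\bar h_i|\le\varepsilon\Delta,\qquad|\xi-\bar h_ie|\le\varepsilon\Delta e,\qquad v+h^2-\tilde v=\sum_i\theta_i(h^2-\bar h_i^2)=O(\varepsilon^2\Delta).\tag{8}$$

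*Step 1: the local size of $u$.* Let $M$ be the supremum of $u_i(y)$ over $|v_i-v|\le d^2$ and $|y-x|\le d$. We claim that
$$M\lesssim d\,\omega_1(v).\tag{9}$$
This is trivial if $d=1$ or $T_1-v\le4d^2$. Otherwise $x$ is within $d$ of a boundary and $T_0-v\le d^2$. Run the reference walk from $(v_i,y)$ until its clock is in $I$. The clock is then at most $v+2d^2$, and a typical path is within $C\ell^2d$ of that boundary. Apply Lemma A.2(iii) with $r=(T_1-v)/4$.

*Step 2: the case $d=d_0$.* Locally $|\partial_vu|\le M/\varepsilon^2$. By (8), the first term of (7) is $O(\Delta M)$ up to a negligible error.

We can write $u_i(y)=E\,G\{y+\bar h_i(e-1)\}$, where $G$ is $u_{i+1}$ times the indicator of a fixed interval. Hence $u_i'(y)=\{u_i(y)-G(y-\bar h_i)\}/\bar h_i$ almost everywhere, and locally $|u_i'|\le M/\varepsilon$. Replacing $\zeta$ by $\bar\zeta_i$ in the second term therefore costs $O(\Delta M)$.

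If $\Delta^*=\Delta$, the clock values involved are all inside $I$ or all outside. By (8) and the Lipschitz property, $\chi\ne\bar\chi_i$ and $e\le\ell^2$ then force $e$ into one of two intervals of length $C(\Delta\ell^2+\varepsilon)$. In every case $\mathrm{pr}(\chi\ne\bar\chi_i)\lesssim\Delta^*$. Thus $|\mathcal R|\lesssim\Delta^*M$ up to a negligible error, and (9) gives (6).

*Step 3: the case $d>d_0$.* Let $m=\lceil d^2/(\varepsilon^2\ell^6)\rceil\ge\ell^4$. In $m$ steps the clock advances by $O(d^2/\ell^6)$, and a typical path moves by $O(d/\ell)$.

Suppose first that $v_{k+m}\ge T_0$ and $x\notin[b_-(v)+d,\,b_+(v)-d]$. By the definition of $d$, the point $x$ is then at least $d$ outside the band. For a typical path that is alive, this is possible only if $T_0>0$ and $v\le T_0+A^2\varepsilon^2$. Typical continuations violate the first constraint on that side, so both terms defining $\mathcal R$ are negligible.

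Otherwise, typical paths violate no constraint before $v_{k+m}$. For $k\le i\le k+C$, let $\tilde u_i(y)$ be the expectation of $u_{k+m}1_{[x-d,x+d]}$ at the position reached at clock $v_{k+m}$ by the unconstrained reference walk from $(v_i,y)$. At negligible cost we may replace $u_i$ by $\tilde u_i$ in (7), and all indicators by one. We have $\tilde u_i(y)=E\tilde u_{i+1}(y+\bar\zeta_i)$ exactly.

Split the increments defining $\tilde u_i$ into three groups of nearly equal size. Each group sum has an absolutely continuous log-concave density. Such a density is unimodal and bounded by the reciprocal of its standard deviation, so its derivative has $L^1$ norm at most $C/(\varepsilon m^{1/2})$. Placing one derivative on each factor of the convolution gives
$$\|\tilde u_i'''\|_\infty\le M_3:=CM(\varepsilon m^{1/2})^{-3}\lesssim M/d^3 .$$

Let $\kappa=\tilde u_k''(x)$. The recursion and Taylor's theorem give
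$$\tilde u_i''(y)=\kappa+O\{(\varepsilon+|y-x|)M_3\},\qquad\frac{\tilde u_{i+1}(y)-\tilde u_i(y)}{v_{i+1}-v_i}=-\frac\kappa2+O\{(\varepsilon+|y-x|)M_3\}.$$
By (8), the first term of (7) is therefore
$$-\frac\kappa2\sum_i\theta_i(Eh^2-\bar h_i^2)+O(\varepsilon^3\Delta M_3).$$

In the second term, subtract from $\tilde u_{i+1}$ its quadratic Taylor polynomial at $x$. The remainder has derivative $O(M_3|y-x|^2)$. By (1) and (8), the second term is
$$\frac\kappa2\sum_i\theta_i(Eh^2-\bar h_i^2)+O(\varepsilon^3\Delta M_3).$$
The leading terms cancel, and (9) gives (6).

*Step 4: occupation of the boundary region.* Let $\nu(z)$ be the first index with $V_j\ge z$. We claim that, for $z\le T_1+A^2\varepsilon^2$ and $d_0\le D\le1$,
$$\mathrm{pr}\{\text{alive at }\nu(z),\ d(V_{\nu(z)},W_{\nu(z)})\le D\}\lesssim D^2\omega_0(z).\tag{10}$$
We may assume $D<1/(2L)$. Once past its first step from a clock value in $I$, a typical path that is alive has stayed in the band widened by $d_0$ since clock $T_0$. We apply Lemma A.2(ii) to the widened boundaries.

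Suppose $T_0=0$. For $z<\ell^{-5}$ no typical path belongs to the event in (10), and for larger $z$ Lemma A.2(ii) applies.

Suppose $T_0>0$. The event is empty if $z<T_0-2D^2$. If $|z-T_0|\le2D^2$, Lemma A.2(i) bounds its probability by $\lesssim D\le CD^2\omega_0(z)$. If $r=z-T_0>2D^2$, a typical path in the event was within $C\ell^2r^{1/2}$ of the boundary at $\nu(T_0)$. This has probability $\lesssim r^{1/2}$ by Lemma A.2(i). Conditionally on $\mathcal F_{\nu(T_0)}$, Lemma A.2(ii) contributes a further factor $\lesssim D^2/r$. This proves (10).

*Step 5: summation.* Summing (10) over dyadic $D$ gives $E(d^{-2};\text{ alive})\lesssim\omega_0(z)$ at $\nu(z)$. Cut the clock axis into half-open cells of length $\varepsilon^2/A^2$, each of which contains at most one $V_j$. By (6) and the inequality $\omega_0\omega_1\le C(\omega_0+\omega_1)$, the sum (5) is in absolute value
$$\lesssim\varepsilon^2+\varepsilon\int_0^{T_1+1}\{w(z+2\rho)-w(z-2\rho)\}\{\omega_0(z)+\omega_1(z)\}\,dz .$$
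The term $\varepsilon^2$ accounts for the boundedly many cells with $\Delta^*\neq\Delta$ and for the summand $2\rho$ in $\Delta$. Monotonicity gives
$$\int_{z_1}^{z_2}\{w(z+2\rho)-w(z-2\rho)\}\,dz\le4\rho\{w(z_2+2\rho)-w(z_1-2\rho)\}.$$
A constant weight therefore contributes $O(\rho)$. For a singular weight $\omega_i$, split the range according to the dyadic distance from $T_i$. Its contribution is at most
$$C\rho\sum_{r=2^l\rho\le C,\ l\ge0}r^{-1/2}\{w(T_i+4r)-w(T_i-4r)\}.$$
This is always $O(\rho^{1/2})$, and it is $O(\rho\ell)$ at an $L$-point. ∎

*Proof of Theorem 3.2.* By Lemma A.1 and Proposition A.1, $p^*(b)$ is within the stated distance of $\bar p(b)$ on $\Omega_n$, simultaneously for all $b$. So is $p(b)$, because $\mathrm{pr}(\Omega_n^c)$ is negligible. Small $n$ are covered by enlarging $C$. ∎

*Proof of Corollary 3.1.* Let $\bar H(c)=\bar p(b)$ for the band $\{\Psi\le c\}$. By the invariance principle, $\bar H$ converges to the corresponding Brownian distribution function. Near the Brownian $(1-\alpha)$-quantile, the limit is strictly increasing, $\bar H$ is continuous, and the bands belong to one class $\mathcal B_L^\circ$.

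In that neighbourhood, $p$ and, on $\Omega_n$, $p^*$ are within $r_n=C\ell^a/n$ of $\bar H$. Choose $c^\pm$ with $\bar H(c^\pm)=1-\alpha\pm2r_n$. Then $c^-\le\hat c\le c^+$ on $\Omega_n$, so the coverage error is at most $3r_n+\mathrm{pr}(\Omega_n^c)$. ∎

*Proof of Proposition 3.1.* (i) By Proposition A.1 it suffices to treat the reference walk. Use the boundaries $\pm(T-v)$ for all $v$, and let $\sigma=V_j$ be the first clock value at which (2) fails. Then $\sigma\le T+A^2\varepsilon^2$. Stop the martingale $W^2-V$ at $j$ if the lower constraint fails, and at $j+1$ otherwise.

In the second case, lack of memory shows that the stopped value has conditional mean $(T-\sigma)^2-\sigma$. In the first case it is at least $(T-\sigma)^2-\sigma$. This remains true when $\sigma>T$, since the preceding upper constraint then gives $W_j\le A^2\varepsilon^2-\varepsilon$.

With probability at least $c$, the walk comes within $A\varepsilon$ of the lower boundary before clock $T/2$ without having failed. It cannot jump over this strip. Each increment has density at least $c/\varepsilon$ on $[-\varepsilon,0]$. Hence, with probability at least $c$, a bounded number of further steps produces a first failure at least $\varepsilon/4$ below the boundary.

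Optional stopping now gives $E\{(T-\sigma)^2-\sigma\}\le-c\varepsilon$. For the Brownian exit time this expectation is zero. Since $(T-v)^2-v$ is Lipschitz on bounded sets, the two exit time distribution functions differ by at least $c\varepsilon$ somewhere in $[0,T]$.

(ii) Let $Z_i$ be $0$ or $\infty$ with equal probabilities, and choose $t$ with $\gamma(t)=3$. Then $w(v)=2+v$ on $(0,3]$. Take $b_-=-\infty$, $b_+=1$, $T_0=0$ and $T_1\in[1,2]$. These bands lie in $\mathcal B_4^\circ$. If $m$ subjects have $Z_i=\infty$, the fiducial steps up to time $t$ are $h_j=n^{1/2}/(m-j+1)$.

On $\Omega_n$, $p^*$ is a step function of $T_1$ that falls by at least $c$ on $(1,3/2]$. It therefore has a jump of at least $c/n$ at some $V_j$ there. That jump equals $E(e^{-y};\text{ alive at }j)$, where $y=(1-W_j)/h_{j+1}\ge1/2$. Because $h_{j+2}\ge h_{j+1}$, integration over $e_{j+1}\le y$ shows that the jump at $V_{j+1}$ is at least $E(ye^{-y-1};\text{ alive at }j)\ge c/n$.

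Take an independent second data set, marked by primes. With probability tending to one, both lie in $\Omega_n$ and $m\ne m'$. Suppose $V_j=V_i'$ and $V_{j+1}$ is also a primed clock value. The steps of the two clocks there have ratio $1+o(1)$, so $V_{j+1}=V'_{i+1}$. This gives $m-j=m'-i$, and then $V_j=V_i'$ forces $m=m'$.

One of the two jumps is therefore not shared, and the two fiducial step functions are at distance at least $c/n$. By independence, the square of the probability that $p^*$ is within $c/(3n)$ of $p$ tends to zero. ∎

## Appendix B. Results for a fixed time interval

Under the assumptions of Theorem 3.3, $w$ is continuous. Put $T=\gamma(t)$. Constants may now depend on $F_0$, $R_0$ and the bands considered. We treat the sup-norm band as a random perturbation of a deterministic one. The first-order effect of the perturbation cancels by symmetry, as it does for symmetric bootstrap intervals (Hall, 1992).

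A *base sequence* is a sequence of bands $(b_-^n,b_+^n,0,T^n)$ such that $T^n\to T$ and $b^n_\pm\to b_\pm$ in $C^1[0,T']$ for some $T'>T$, where $b_-<b_+$ and $b_-(0)<0<b_+(0)$. Functions given on $[0,T]$ are extended as constants. For $p=(\beta,\tau)\in C[0,T]\times\mathbb R$, let $\mathcal A_n(p)$ be the event that the walk respects
$$(b_-^n-\varepsilon\beta,\ b_+^n+\varepsilon\beta,\ 0,\ T^n-\varepsilon\tau).$$
This event increases with $p$. A scalar added to $p$ is added to both components. The next two lemmas hold for every sequence of $O(\varepsilon\ell^2)$-regular walks, and hence uniformly over such walks.

**Lemma B.1.** There is a positive linear functional $\mathcal D_b$, unchanged when $(b_-,b_+)$ is replaced by $(-b_+,-b_-)$, such that for $1\le r_n\le\ell^2$,
$$\mathrm{pr}\{\mathcal A_n(r_np)\}-\mathrm{pr}\{\mathcal A_n(0)\}=\varepsilon r_n\{\mathcal D_bp+o(1)\}.$$
This is uniform for $p$ in compact sets, and remains true with $p+o(1)$ in place of $p$.

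*Proof.* Let $P_B(\beta_-,\beta_+)=\mathrm{pr}(b_--\beta_-\le B\le b_++\beta_+\text{ on }[0,T])$. We first show that $P_B$ has a linear derivative at zero; for a single boundary compare Borovkov and Downes (2010).

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $P_B$ is log-concave. It is positive near zero. The right derivative $\partial(\beta_-,\beta_+)$ of $s\mapsto P_B(s\beta_-,s\beta_+)$ at zero therefore exists. It is positively homogeneous, superadditive and monotone, and hence Lipschitz in the supremum norm.

The probability that $\max(B-b_+)$ and $\max(b_--B)$ both lie in $[-Cs,Cs]$ is $O(s^2)$. Indeed, after first coming within $Cs$ of one boundary, the path must reach the midline without passing that boundary by more than $Cs$. Comparison with Brownian motion with constant drift bounds this probability by $O(s)$. From the midline, the maximal excess over the other boundary has a log-concave distribution function that is uniformly bounded below near zero. It is therefore uniformly Lipschitz near zero, which gives a second factor $O(s)$. It follows that
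$$\partial(\beta_-,\beta_+)=\partial(\beta_-,0)+\partial(0,\beta_+).$$

By the Cameron–Martin formula, $\partial(-\beta,\beta)$ is linear on $C^1$ functions with $\beta(0)=0$. A sum of two superadditive functionals is additive only if both are. So $\partial$ is linear on continuous pairs vanishing at zero.

For a pair $\beta$ bounded by one and supported in $[0,r]$, concavity bounds $|\partial(\pm\beta)|$ by $C\max_\pm|\log P_B(\pm s_0\beta)-\log P_B(0)|$, with $s_0$ small and fixed. This tends to zero with $r$. Hence $\partial$ is linear on all continuous pairs.

For the reference walk, the logarithm of the probability of respecting $(b^n_--s\beta_-,b^n_++s\beta_+,0,T^n)$ is concave in $s$, again by Prékopa's theorem. Near zero it converges pointwise to $\log P_B(s\beta_-,s\beta_+)$. The limit is differentiable at zero, so the difference quotients over $[0,\varepsilon r_n]$ converge to its derivative. Proposition A.1 transfers this conclusion to regular walks, with error $o(\varepsilon)$, when $\beta_\pm$ are Lipschitz. Approximation from above and below covers continuous $\beta_\pm$.

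To move the end point, put $\sigma^2=T^n/(T^n-\varepsilon r_n\tau)$. The rescaled walk $(\sigma^2V,\sigma W)$ is $\varepsilon\ell^3$-regular, and its end point is $T^n$. Its boundaries are obtained from
$$\sigma b^n_\pm(v/\sigma^2)=b_\pm^n(v)+\varepsilon r_n\{\tau k_\pm(v)+o(1)\},\qquad k_\pm(v)=\{b_\pm(v)/2-vb_\pm'(v)\}/T.$$
The lemma follows with $\mathcal D_b(\beta,\tau)=\partial(\beta-\tau k_-,\beta+\tau k_+)$. Reflection invariance follows from the symmetry of $B$. Positivity and the last two assertions follow from monotonicity in $p$. ∎

Write $x(v)=W_j$ for $V_j\le v<V_{j+1}$.

**Lemma B.2.** Suppose $T^n=T$ and $b_-=-b_+$. Let $\phi_1,\dots,\phi_k$ be continuous and of bounded variation, and let $\Xi=(\int_0^T\phi_i\,dx)_{i\le k}$. For continuous compactly supported $g$,
$$\varepsilon^{-1}E\big[g(\Xi)\{1_{\mathcal A_n(p)}-1_{\mathcal A_n(0)}\}\big]\to\mu^p(g).$$
Here $\mu^p$ is a finite signed measure, symmetric about the origin and linear in $p$. It has total mass $\mathcal D_bp$, and it is positive if $p\ge0$.

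*Proof.* Let $\phi$ be a linear combination of the $\phi_i$, and let $\Phi(v)=\int_0^v\phi$. Put $f_j=\phi(V_{j-1})1\{V_{j-1}\le T+\varepsilon\ell\}$, and change measure by the density
$$\prod_j(1-f_jh_j)e^{f_j\xi_j}=\exp\Big\{\sum_jf_j\zeta_j-\tfrac12\int_0^T\phi^2+o(1)\Big\}.$$
Under the new measure $e_j$ has conditional hazard $1-f_j\eta_j$, so $e_j-f_j\xi_j$ is standard exponential. These variables drive an $O(\varepsilon\ell^2)$-regular walk with $\xi_j'=\xi_j$ and $h_j'=h_j/(1-f_jh_j)$. For $V_j\le T+\varepsilon\ell$,
$$V_j'=V_j+2\varepsilon\int_0^{V_j}\phi w+o(\varepsilon),\qquad W_j'=W_j-\Phi(V_j)-\varepsilon\int_0^{V_j}\phi^2w+o(\varepsilon).$$
All three remainders have deterministic bounds.

Thus $\mathcal A_n(p)$ lies between the events $\mathcal A'_n\{p\pm o(1)\}$ for the primed walk, relative to a base sequence with limit $b-\Phi$. By Lemma B.1, for $p'\le p$,
$$\varepsilon^{-1}E\big[e^{\sum f_j\zeta_j}\{1_{\mathcal A_n(p)}-1_{\mathcal A_n(p')}\}\big]\to e^{\int_0^T\phi^2/2}\,\mathcal D_{b-\Phi}(p-p').$$
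The left side is the Laplace transform of a positive measure on $\mathbb R^k$, so these measures converge weakly. On typical paths $\sum f_j\zeta_j=\int_0^T\phi\,dx+o(1)$.

Choose $p'$ below both $p$ and $0$, and subtract. This gives the stated convergence, where $\mu^p$ has transform $e^{\int_0^T\phi^2/2}\mathcal D_{b-\Phi}p$. The transform is linear in $p$, and by reflection invariance it is even in $\phi$. ∎

*Proof of Theorem 3.3.*

*Step 1: linearization.* Let $\Lambda^c=-\log(1-R_0)$. Generate the failure and censoring counts as $\Pi_1(\int Kd\Lambda_0)$ and $\Pi_2(\int Kd\Lambda^c)$, with independent unit Poisson processes (Ethier and Kurtz, 1986, Chapter 6). The construction in Lemma A.1(ii) is unchanged if $\mathcal F_0=\sigma(\Pi_2)$ and the $e_j$ are the spacings of $\Pi_1$.

Let $\tilde\Pi(z)=\Pi_2(z)-z$, and define $y$ on $[0,T]$ by
$$y\{\gamma(s)\}=-\varepsilon\int_0^s\pi^{-1}\,d\tilde\Pi\Big(n\int_0^{\cdot}\pi\,d\Lambda^c\Big).$$
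It is $\mathcal F_0$-measurable, satisfies $E\|y\|^2\le C$, and converges weakly to a continuous centred Gaussian process. Here and below, norms of $x$ and $y$ are suprema over $[0,T]$. Put
$$r=1+\|x\|+\|y\|,\qquad\Gamma(v)=\int_0^v(x+y)\,dv'-\int_0^vx\,dw .$$
The functions $\Gamma/r$ lie in a fixed compact subset of $C[0,T]$.

From now on we discard an event of negligible probability. Bernstein's inequality then gives $r\le3\ell$. It also shows that $x$, $y$ and $\varepsilon\tilde\Pi(n\,\cdot)$ are $O(\ell)$ and oscillate by $o(1)$ on intervals of length $n^{-1/4}$. Let $f$ be a monotone time change of one of these processes, and let $G_n,G$ be bounded monotone functions with $\|G_n-G\|\lesssim\varepsilon$. Approximation by a step function with $O(n^{1/4})$ steps, followed by integration by parts, gives
$$\int f\,d(G_n-G)=o(1),\qquad\int(G_n-G)\,df=o(1).\tag{11}$$
The same holds if $f$ is changed by a uniformly $o(1)$ function of bounded variation.

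Write $v=\gamma(s)$. Then $\hat\Lambda(s)=\Lambda_0(s)-\varepsilon x(v)+o(\varepsilon)$. By (11), the Nelson–Aalen estimator for censoring satisfies $\hat\Lambda^c(s)=\Lambda^c(s)-\varepsilon y(v)+o(\varepsilon)$. Since $K/n=\exp(-\hat\Lambda-\hat\Lambda^c)+O(\varepsilon^2)$,
$$n/K(s)=w(v)\{1-\varepsilon x(v)-\varepsilon y(v)\}+o(\varepsilon).$$
Apply this and (11) to $\hat V=\int(n/K)\,d\Lambda_0-\varepsilon\int(n/K)\,dW_{F_0}$. We obtain
$$\hat V(s)=v-\varepsilon\{w(v)x(v)+\Gamma(v)\}+o(\varepsilon).$$
Let $\lambda(v)=\int_0^vw^{-1}$, with $w^{-1}=1/w$, so that $\lambda\circ\gamma=\Lambda_0$. It follows that
$$\hat\Lambda(s)=\lambda\{\hat V(s)\}+\varepsilon(\Gamma/w)\{\hat V(s)\}+o(\varepsilon r).$$
All these expansions are uniform in $s\le t$.

*Step 2: the fiducial quantile.* By (4), for bounded $c$ the inequality $|F-\hat F|\le\varepsilon c$ places $W_F$ between
$$\pm ce^{\hat\Lambda}+\varepsilon(c^2e^{2\hat\Lambda}-\hat V)/2+O(\varepsilon^2).$$
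Take the base sequence with $T^n=T$ and
$$b^n_\pm(v)=\pm c_ne^{\lambda(v)}+\varepsilon\{c_n^2e^{2\lambda(v)}-v\}/2.$$
Choose $c_n$ so that the reference walk respects it with probability $1-\alpha$ and $c_n$ tends to the Brownian quantile $c_\infty>0$. Put
$$p_0=\big(c_\infty e^\lambda\Gamma/w,\ w(T)x(T)+\Gamma(T)\big),\qquad p_1=(e^\lambda,0).$$

Consider the ball about $\hat F$ with $c=c_n+\varepsilon z$ and $|z|\le Cr$. By Step 1, the event that it contains $F_0$ lies between the events $\mathcal A_n\{p_0+zp_1\pm o(r)\}$ for the sampling walk. The event that it contains $Q$ lies between the same events for the fiducial walk. The incomplete last step is covered because the two end points can be taken on either side of $\hat V(t)$.

The number $\mathcal D_bp_1$ is the derivative of a log-concave distribution function at a point where it equals $1-\alpha$, so it is positive. Proposition A.1 and Lemma B.1, applied to the fiducial walk, give
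$$\hat c=c_n-\varepsilon\,\mathcal D_bp_0/\mathcal D_bp_1+o(\varepsilon r).$$
The coverage event $\mathcal E_n$ therefore lies between the events $\mathcal A_n\{\hat p\pm o(r)\}$ for the sampling walk, where
$$\hat p=p_0-p_1\,\mathcal D_bp_0/\mathcal D_bp_1$$
is linear in $(x,y)$. Moreover $\mathrm{pr}\{\mathcal A_n(0)\}=1-\alpha+o(\varepsilon)$.

*Step 3: cancellation.* On all the events being compared, $\|x\|\le C$. Fix a large $R$ that is not an atom of the limit law of $\|y\|$. When $\|y\|>R$, both $\mathcal E_n$ and $\mathcal A_n(0)$ lie between the events $\mathcal A_n(\pm C\|y\|)$. By Lemma B.1, applied conditionally on $\mathcal F_0$, this region contributes at most $C\varepsilon E(\|y\|;\|y\|>R)\le C\varepsilon/R$ to the difference of their probabilities.

Now suppose $\|y\|\le R$, and fix $\theta>0$. Interpolate $\Gamma$ linearly on a sufficiently fine finite grid. This puts $\hat p$ within $\theta$ of a linear function of $(\Xi,\Upsilon)$. Here $\Xi$ consists of $x(T)$ and the grid values of $\int_0^vx\,(dv'-dw)$, and $\Upsilon$ consists of the grid values of $\int_0^vy$. Integration by parts shows that $\Xi$ has the form required by Lemma B.2.

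Cover the bounded range of $(\Xi,\Upsilon)$ by a finite partition of unity $g_i(\Xi)k_l(\Upsilon)$, made of products of tent functions on a fine lattice symmetric about zero. On the support of each term, $\hat p$ is within $2\theta$ of a fixed $p_{il}$, and $p_{-i,-l}=-p_{il}$. Let $m_l=\lim E\{k_l(\Upsilon);\|y\|\le R\}$. Then $m_{-l}=m_l$. Lemma B.2, applied conditionally on $\mathcal F_0$, gives
$$\limsup\varepsilon^{-1}\big[\mathrm{pr}(\mathcal E_n)-\mathrm{pr}\{\mathcal A_n(0)\}\big]\le\sum_{i,l}m_l\,\mu^{p_{il}+3\theta}(g_i)+C/R .$$

By linearity and symmetry, $\mu^{p_{-i,-l}}(g_{-i})=-\mu^{p_{il}}(g_i)$. These terms cancel in pairs, so the right side is at most $3\theta\,\mathcal D_b(1,1)+C/R$. Using $p_{il}-3\theta$ gives the matching lower bound. Let $\theta\to0$ and then $R\to\infty$. ∎

## Appendix C. Algorithm for the band of Corollary 3.1

1. Compute $h_j=n^{1/2}/K(s_j)$ and $V_j=\sum_{i\le j}h_i^2$, up to the first $j$ with $V_j>T_1$.
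2. Draw independent standard exponentials $e_j$, and put $W_j=\sum_{i\le j}h_i(e_i-1)$.
3. Record the maximum of $\max(-W_j,\ W_j+h_{j+1}e_{j+1})/q(V_j)$ over $j\ge0$ with $T_0\le V_j\le T_1$.
4. Repeat steps 2 and 3, and estimate $\hat c$ by the $(1-\alpha)$-quantile of the recorded values.
5. Report $\exp[-\hat\Lambda(s)\pm n^{-1/2}\hat c\,q\{\hat V(s)\}]$ as limits for the survival function, for $T_0\le\hat V(s)\le T_1$.
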